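\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}_{<d}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

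\title{A Short Proof that Polynomial Regression is Optimal\\ for Agnostic Learning under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Pittas, and Zarifis showed that agnostically learning the $n$-dimensional embeddings of a Boolean function $f$ on $\R^m$, under the Gaussian distribution, has Statistical Query complexity $n^{\Omega(d)}$, where $d$ is the $L^1$-approximation degree of $f$. We give a short proof from textbook facts. We cut the input into blocks of length $m$ and hide $f$ in a randomly signed sum of the blocks. Two such sums form an ordinary correlated Gaussian pair, so the dimension of $f$ plays no role in the correlation bound. The proof needs no tensors, no packing of subspaces, no statistical dimension, and no reduction from testing. It also allows $m\le n^a$ for every $a<1$, where the original requires $a<1/2$.
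\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An agnostic learner~\cite{Hau92,KSS94} receives examples with arbitrary labels and has to predict almost as well as the best member of a given class. We consider this task for Gaussian examples and for Statistical Query (SQ) algorithms~\cite{Kea98}.

\begin{definition}[Agnostic Learning with Gaussian Marginals]
Let $\cC$ be a class of functions $\R^n\to\{\pm1\}$. An \emph{instance} is a distribution $D$ of pairs $(\bx,y)\in\R^n\times\{\pm1\}$ in which $\bx$ follows the standard Gaussian $\cN_n$. The \emph{error} of $h:\R^n\to\{\pm1\}$ is $\pr_D[h(\bx)\ne y]$, and $\opt$ is the infimum of the errors of the members of $\cC$. A learner has \emph{excess error} $\eps$ if, on every instance, its output has error at most $\opt+\eps$ with probability at least $2/3$.
\end{definition}

\begin{definition}[SQ Algorithms]
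An \emph{oracle of tolerance $\tau$} for $D$ answers each query $q:\R^n\times\{\pm1\}\to[-1,1]$ with a number within $\tau$ of $\E_D[q]$. An \emph{SQ algorithm} sees $D$ only through such an oracle, and must succeed for every such oracle. It may be adaptive and randomized.
\end{definition}

If polynomials of degree $d$ approximate every member of $\cC$ to within $\eps$ in $L^1$, then $L^1$-polynomial regression~\cite{KKMS08} attains excess error $O(\eps)$ with complexity $n^{O(d)}\mathrm{poly}(1/\eps)$. The main theorem of Diakonikolas, Kane, Pittas, and Zarifis~\cite[Theorem~1.4]{DKPZ21} is a matching SQ lower bound. It gives the tight bound $n^{\Omega(1/\eps^2)}$ for halfspaces and underlies the nearly tight bounds for their intersections~\cite{HSSV22}. Much of the work in its proof, and in later treatments, goes into comparing functions that live on different $m$-dimensional subspaces.
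\begin{center}
\emph{Can the subspaces be chosen so that this work disappears?}
\end{center}

\subsection{Our Contributions}

We show that they can, and obtain a short proof of the theorem in the following explicit form.

\begin{theorem}[Generic SQ Lower Bound]\label{thm:main}
Fix constants $a,b>0$ with $a+b<1$, and put $c=(1-a-b)/7$. Let $n$ be sufficiently large in terms of $a$ and $b$, and let $m\le n^a$. Suppose that $f:\R^m\to\{\pm1\}$, $\eps>0$, and an integer $d\ge1$ satisfy
\[
\E_{\bz\sim\cN_m}\big[|f(\bz)-p(\bz)|\big]\ge 2\eps\qquad\text{for every polynomial $p$ of degree less than $d$.}
\]
Let $\cC$ contain $\bx\mapsto f(\bP\bx)$ for every $\bP\in\R^{m\times n}$ with $\bP\bP^\top=\bI_m$, and put
\[
\tau=n^{-c\min\{d,\,n^b\}}.
\]
Then, for every SQ algorithm that makes at most $2^{n^b}$ queries of tolerance $\tau$, there are an instance and an oracle on which, with probability $1-o(1)$, its output has error greater than $\opt+\eps-\tau/2$.
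\end{theorem}

In~\cite{DKPZ21} one has $a<1/2$ and $\eps\ge n^{-c}$, and $d$ is the least degree at which the $L^1$-error drops below $2\eps$. Taking $b=1/2$, we get that a learner needs tolerance below $\tau$ or more than $2^{\sqrt n}$ queries. The statement printed in~\cite{DKPZ21} has neither the term $\tau/2$ nor a cap on $d$. Its proof, however, incurs both losses to a greater extent than ours, and neither loss can be removed.

\paragraph{The excess error.} The bound of~\cite{DKPZ21} is stated for excess error $\eps$ and proved for $\eps/2$. Theorem~\ref{thm:main} rules out $\eps-\tau/2$, which is at least $\eps/2$ because $\tau\le n^{-c}\le\eps$. Equivalently, it rules out excess error exactly $\eps$ when $2\eps$ is replaced by $2\eps+\tau$ in the hypothesis. With no slack at all, the statement is false (Proposition~\ref{prop:slack}).

\paragraph{The degree.} The query bound proved in~\cite{DKPZ21} is $n^{-\Omega(d)}$ times the size $2^{\Theta(n^{c'})}$ of a packing, where $c'<1/2$. It is therefore vacuous for $d\ge\sqrt n$. Theorem~\ref{thm:main} gives tolerance $n^{-\Omega(d)}$ for all $d\le\sqrt n$ and beyond. Appendix~\ref{app:large} extends it to $d\le n^b$ for every $b<1$. For $b>1$ the statement is false (Proposition~\ref{prop:cap}).

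\medskip
The entire proof of Theorem~\ref{thm:main} is Section~\ref{sec:proof} together with Fact~\ref{fact:mehler}. It does not use the appendices. Section~\ref{sec:real} derives the real-valued lower bounds by the same argument.

\subsection{Overview of Techniques}

As in earlier work, the labels come from a bounded function $g$ that correlates with $f$ and is orthogonal to all polynomials of degree less than $d$. What changes is how $g$ is hidden. We cut $\bx$ into $k=\lfloor n/m\rfloor$ blocks $\bx^{(1)},\dots,\bx^{(k)}\in\R^m$ and give the label the conditional mean
\[
g\left(\frac{\pm\bx^{(1)}\pm\dots\pm\bx^{(k)}}{\sqrt k}\right)
\]
for a secret choice of signs. For two choices of signs, the two arguments of $g$ are $\rho$-correlated Gaussian vectors, where the scalar $\rho$ is an average of $k$ signs. The correlation of the two functions is then the noise stability of $g$, which is at most $|\rho|^d$ in absolute value, and Hoeffding's inequality makes $\rho$ small. By Cauchy--Schwarz, any fixed function is nearly orthogonal to almost all of the hidden copies of $g$. Applied to the queries, this says that the learner finds out nothing. Applied to the hypothesis, it says that the error is about $1/2$.

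\subsection{Comparison to Prior Work}

The proof in~\cite{DKPZ21} has four parts.
\begin{enumerate}
\item It obtains $g$ from an infinite linear program, using Fan's theorem of the alternative and a proof that a certain cone is closed (Proposition~2.1 and Appendix~C there). We extend one linear functional. Both arguments rest on the Hahn--Banach theorem, and ours is the classical duality of best approximation.
\item It bounds the correlation of two arbitrary embeddings through tensors of higher derivatives (Lemma~2.3 there, generalizing~\cite{DKKZ20}). For our embeddings, the usual formula for noise stability suffices.
\item It builds exponentially many nearly orthogonal matrices from a packing of vectors and a Gram--Schmidt perturbation argument (Lemma~2.5 there). We use all sign vectors, and our matrices have orthonormal rows from the start.
\item It passes to conditional distributions and $\chi^2$-correlations, invokes the statistical dimension theorem of~\cite{FGRVX17}, and reduces testing to learning (Lemma~1.12, Corollary~2.4, and Proposition~2.8 there). We argue directly about the learner and cite no SQ lower bound.
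\end{enumerate}

A second route is now available. Diakonikolas, Kane, Ren, and Sun~\cite{DKRS23} avoid statistical dimension by showing that each query is uninformative for most subspaces, and our proof shares this outline. Their analysis uses truncation and moment bounds for random projections of Hermite tensors. It covers hidden distributions of infinite $\chi^2$-divergence, which ours does not. Diakonikolas and Kane~\cite{DK26} combine its labeled version~\cite{DIKR25} with the duality result of~\cite{DKPZ21} to extend the theorem to smoothed learning. Their statement also has an additive slack of order $\tau$, and its constants depend on $m$ and $d$.

Several of our ingredients are borrowed. The plan of turning $L^1$-inapproximability into hard labels by duality is due to Dachman-Soled, Feldman, Tan, Wan, and Wimmer~\cite{DFTWW15}. For $m=1$, correlations of hidden-direction instances were computed with the noise operator in~\cite{DKS17}. Lemma~\ref{lem:few} is a form of the Cauchy--Schwarz argument of~\cite{Szo09,FGRVX17}. Tensoring vectors with an identity matrix is a known way to produce subspaces whose principal angles are all equal~\cite{LS73,CTX15}. Our contribution is to use these subspaces as the hard family, which makes general $m$ as easy as $m=1$. We are not aware of an earlier proof that does so.

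\subsection{Preliminaries}

\paragraph{Notation.} Norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products $\ip{\cdot}{\cdot}$ of functions refer to the standard Gaussian measure on their domain. We write $\bu\cdot\bv$ for the inner product of vectors and $\cP$ for the polynomials on $\R^m$ of degree less than $d$.

\paragraph{Hermite Polynomials.} The polynomials $H_i$ are defined by $e^{\lambda t-\lambda^2/2}=\sum_{i\ge0}\lambda^iH_i(t)/\sqrt{i!}$. The products $H_J(\bz)=\prod_iH_{J_i}(z_i)$, for $J\in\mathbb{N}^m$, form an orthonormal basis of $L^2(\cN_m)$, and $H_J$ has degree $|J|=\sum_iJ_i$; see~\cite[Chapter~11]{OD14}. We write $\hat g(J)=\ip{g}{H_J}$.

\begin{fact}[Noise Stability Formula]\label{fact:mehler}
Let $\bz,\bz'\sim\cN_m$ be jointly Gaussian with $\E[\bz(\bz')^\top]=\mathrm{diag}(\rho_1,\dots,\rho_m)$. For all $g,g'\in L^2(\cN_m)$,
\[
\E[g(\bz)g'(\bz')]=\sum_J\hat g(J)\,\hat g'(J)\prod_i\rho_i^{J_i}.
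\]
\end{fact}
\begin{proof}
Comparing coefficients in $\E[e^{\lambda z_i-\lambda^2/2}e^{\mu z_i'-\mu^2/2}]=e^{\rho_i\lambda\mu}$ shows that $\E[H_j(z_i)H_l(z_i')]$ is $\rho_i^j$ if $j=l$ and $0$ otherwise. The pairs $(z_i,z_i')$ are independent, so the formula holds for basis elements. Both sides are bounded bilinear forms on $L^2$.
\end{proof}

\section{SQ Lower Bound for Boolean-Valued Concepts: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first find the function that will generate the labels.

\begin{lemma}\label{lem:dual}
Let $f\in L^1(\cN_m)$ and $\eta>0$ satisfy $\|f-p\|_1\ge\eta$ for all $p\in\cP$. Then some $g:\R^m\to[-1,1]$ is orthogonal to $\cP$ and has $\ip{f}{g}=\eta$.
\end{lemma}
\begin{proof}
By hypothesis, $|\lambda|\eta\le\|\lambda f+p\|_1$ for all $\lambda\in\R$ and $p\in\cP$. So $\lambda f+p\mapsto\lambda\eta$ is a well-defined linear functional of norm at most $1$ on a subspace of $L^1$. The Hahn--Banach theorem extends it to $L^1$ with the same norm. Since $(L^1)^*=L^\infty$, the extension is $\ip{\cdot}{g}$ for some $g$ with $|g|\le1$.
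\end{proof}

Next we hide $g$ in $\R^n$. Let $k=\lfloor n/m\rfloor$. For $\bv\in\{\pm1/\sqrt k\}^k$, define
\[
\bP_\bv=\big[\,v_1\bI_m\ \big|\ \cdots\ \big|\ v_k\bI_m\ \big|\ \mathbf{0}\,\big]\in\R^{m\times n},\qquad g_\bv(\bx)=g(\bP_\bv\bx).
\]
Then $\bP_\bu\bP_\bv^\top=(\bu\cdot\bv)\,\bI_m$. In particular $\bP_\bv\bP_\bv^\top=\bI_m$, so $\bP_\bv\bx\sim\cN_m$ and $\|g_\bv\|_2=\|g\|_2$.

\begin{lemma}\label{lem:cor}
If $\|g\|_2\le1$ and $g$ is orthogonal to $\cP$, then $|\ip{g_\bu}{g_\bv}|\le|\bu\cdot\bv|^d$.
\end{lemma}
\begin{proof}
Fact~\ref{fact:mehler}, applied to $\bP_\bu\bx$ and $\bP_\bv\bx$, gives $\ip{g_\bu}{g_\bv}=\sum_{|J|\ge d}(\bu\cdot\bv)^{|J|}\hat g(J)^2$. Here $|\bu\cdot\bv|\le1$ and $\sum_J\hat g(J)^2\le1$.
\end{proof}

The last lemma says that one function cannot correlate with many nearly orthogonal ones.

\begin{lemma}\label{lem:few}
Let $(g_\bv)$ be functions with $\|g_\bv\|_2\le1$, indexed by the points of a probability space. Suppose that $\pr_\bv[\,|\ip{g_\bu}{g_\bv}|>\tau^2/2\,]\le\delta$ for every $\bu$. Then every $q$ with $\|q\|_2\le1$ satisfies $\pr_\bv[\,|\ip{q}{g_\bv}|\ge\tau\,]\le2\delta/\tau^2$.
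\end{lemma}
\begin{proof}
Let $s(\bv)$ be the sign of $\ip{q}{g_\bv}$ if $|\ip{q}{g_\bv}|\ge\tau$, and $0$ otherwise. The probability in question is $\beta=\E_\bv|s(\bv)|$, and $\tau\beta\le\ip{q}{\E_\bv[s(\bv)g_\bv]}$. By Cauchy--Schwarz, with $\bu$ and $\bv$ independent,
\[
\tau^2\beta^2\le\Big\|\E_\bv[s(\bv)g_\bv]\Big\|_2^2=\E_{\bu,\bv}\big[s(\bu)s(\bv)\ip{g_\bu}{g_\bv}\big]\le\frac{\tau^2}{2}\beta^2+\beta\delta.
\]
The first term on the right accounts for the pairs with $|\ip{g_\bu}{g_\bv}|\le\tau^2/2$, and the second for the rest. Hence $\beta\le2\delta/\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $g$ from Lemma~\ref{lem:dual} with $\eta=2\eps$, and let $\bv$ be uniform in $\{\pm1/\sqrt k\}^k$. If $|\bu\cdot\bv|\le n^{-3c}$, then Lemma~\ref{lem:cor} gives $|\ip{g_\bu}{g_\bv}|\le n^{-3cd}\le\tau^3\le\tau^2/2$. For fixed $\bu$, the number $\bu\cdot\bv$ is an average of $k\ge n^{1-a}/2$ independent uniform signs. By Hoeffding's inequality, Lemma~\ref{lem:few} therefore applies with
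\[
\delta=2\exp(-kn^{-6c}/2)\le2\exp(-n^{b+c}/4).
\]

Let $D_\bv$ be the instance with $\E[y\mid\bx]=g_\bv(\bx)$, and let $D_0$ be the instance with $\E[y\mid\bx]=0$. For a query $q$, put $\bar q(\bx)=(q(\bx,1)-q(\bx,-1))/2$. Then $|\bar q|\le1$ and
\begin{equation}\label{eq:query}
\E_{D_\bv}[q]-\E_{D_0}[q]=\ip{\bar q}{g_\bv}.
\end{equation}
The oracle for $D_\bv$ answers $\E_{D_0}[q]$ whenever this is within the tolerance, and $\E_{D_\bv}[q]$ otherwise.

Fix the random bits of the algorithm and run it with the answers $\E_{D_0}[q]$. It asks queries $q_1,\dots,q_T$, where $T\le2^{n^b}$, and outputs some $h$. None of these depends on $\bv$. Call $\bv$ \emph{good} if each of $\bar q_1,\dots,\bar q_T,h$ has inner product less than $\tau$ in absolute value with $g_\bv$. By Lemma~\ref{lem:few} and a union bound, $\bv$ fails to be good with probability at most
\begin{equation}\label{eq:union}
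(2^{n^b}+1)\cdot2\delta/\tau^2\le\exp\big(O(n^b\log n)-\Omega(n^{b+c})\big)=o(1).
\end{equation}
If $\bv$ is good, then by~\eqref{eq:query} the algorithm receives the same answers on $D_\bv$, one after another, and so outputs the same $h$. Under $D_\bv$,
\[
\pr[h(\bx)\ne y]=\frac{1-\ip{h}{g_\bv}}{2}>\frac12-\frac\tau2,
\qquad
\opt\le\pr[f(\bP_\bv\bx)\ne y]=\frac{1-\ip{f}{g}}{2}=\frac12-\eps.
\]
Thus, for every choice of the random bits, the error exceeds $\opt+\eps-\tau/2$ for all but the fraction~\eqref{eq:union} of the vectors $\bv$. By averaging, there is a single $\bv$ for which this happens with probability $1-o(1)$ over the bits.
\end{proof}

\section{Lower Bound for Real-Valued Functions}\label{sec:real}

Lemmas~\ref{lem:cor} and~\ref{lem:few} involve only $L^2$-norms, so they also give counterparts of Theorems~1.6 and~1.7 of~\cite{DKPZ21}. Labels and hypotheses are now real, and the error of $h$ is $\E[(h(\bx)-y)^2]^{1/2}$. A \emph{correlational} query asks for $\E[y\,q(\bx)]$, where $\|q\|_2\le1$.

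\begin{theorem}
Let $a,b,c,n,m,\tau,\cC$ be as in Theorem~\ref{thm:main}, now for $f:\R^m\to\R$ with $\|f\|_2=1$. Consider an algorithm that makes at most $2^{n^b}$ queries, and assume one of the following:
\begin{enumerate}
\item[(i)] $\|f-p\|_1\ge\eps$ for all $p\in\cP$, and the queries have tolerance $\tau$;
\item[(ii)] $\|f-p\|_2\ge\eps$ for all $p\in\cP$, and the queries are correlational with tolerance $\sqrt\tau$.
\end{enumerate}
Then, for some instance and oracle, the error is at least $\opt+\eps-\sqrt\tau$ with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Let $\Lambda=\tau^{-1/2}$. In case~(i), take $g$ from Lemma~\ref{lem:dual} with $\eta=\eps$, and multiply the labels of $D_\bv$ and $D_0$ by $\Lambda$. In case~(ii), let $g$ be the component of $f$ orthogonal to $\cP$, scaled to unit norm, and set $y=\Lambda g_\bv(\bx)$. The oracle then answers $0$ whenever it may, which includes all $q$ with $|\ip{q}{g_\bv}|<\tau$. In both cases $\ip{f}{g}\ge\eps$, $\E[y\mid\bx]=\Lambda g_\bv(\bx)$, and $\E[y^2]=\Lambda^2$.

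We may assume $h\in L^2$, as otherwise the error is infinite. The argument of Section~\ref{sec:proof}, with a nonzero $h$ scaled to unit norm, gives a $\bv$ for which the output satisfies $|\ip{h}{g_\bv}|\le\tau\|h\|_2$ with probability $1-o(1)$. In that event
\[
\E[(h(\bx)-y)^2]\ge\Lambda^2-2\Lambda\tau\|h\|_2+\|h\|_2^2\ge\Lambda^2(1-\tau^2),
\]
so the error is at least $\Lambda-\Lambda\tau^2\ge\Lambda-\sqrt\tau/2$. On the other hand, $\opt\le(\Lambda^2-2\Lambda\eps+1)^{1/2}\le\Lambda-\eps+\sqrt\tau/2$.
\end{proof}

\appendix

\section{Extension to Nearly Linear Degrees}\label{app:large}

The family of Section~\ref{sec:proof} has only $2^{\lfloor n/m\rfloor}$ members, which is the reason for the condition $a+b<1$. For larger degrees one can return to general subspaces. The correlation bound below is essentially that of~\cite[Lemma~2.3]{DKPZ21}, proved here without tensors.

\begin{proposition}
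Theorem~\ref{thm:main} holds for all constants $a,b\in(0,1)$, with $c=(1-\max\{a,b\})/7$.
\end{proposition}
\begin{proof}
In place of $g_\bv$, use $g_\bP(\bx)=g(\bP\bx)$ for a uniformly random $\bP\in\R^{m\times n}$ with orthonormal rows. Only the first paragraph of the proof of Theorem~\ref{thm:main} changes.

Fix $\bQ$ with orthonormal rows, and take a singular value decomposition $\bQ\bP^\top=\bA\mathbf{\Sigma}\bB^\top$. The standard Gaussian vectors $\bz=\bA^\top\bQ\bx$ and $\bz'=\bB^\top\bP\bx$ have cross-covariance $\mathbf{\Sigma}$. The functions $g(\bA\,\cdot)$ and $g(\bB\,\cdot)$ have norm at most $1$ and are orthogonal to $\cP$. So Fact~\ref{fact:mehler} and Cauchy--Schwarz give $|\ip{g_\bQ}{g_\bP}|\le\|\bQ\bP^\top\|_{\mathrm{op}}^d$.

The unit sphere of $\R^m$ has a $1/4$-net $W$ of size at most $9^m$, and $\|\bQ\bP^\top\|_{\mathrm{op}}\le2\max_{\bw,\bw'\in W}(\bQ^\top\bw)\cdot(\bP^\top\bw')$; see~\cite[Sections~4.2 and~4.4]{Ver18}. Each $\bP^\top\bw'$ is uniform on the unit sphere of $\R^n$, so its inner product with a fixed unit vector exceeds $t\in(0,1)$ with probability at most $e^{-nt^2/2}$~\cite[Lemma~2.2]{Bal97}. Hence $\|\bQ\bP^\top\|_{\mathrm{op}}\le n^{-3c}$ except with probability $\delta=81^m\exp(-n^{1-6c}/8)$. Since $1-6c=\max\{a,b\}+c$, the bound~\eqref{eq:union} still holds.
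\end{proof}

\section{Necessity of the Slack and of the Degree Cap}

In this appendix $\eps=1/4$, the class $\cC$ consists exactly of the functions $f(\bP\bx)$ with $\bP\bP^\top=\bI_m$, and $d$ is the least degree of a polynomial $p$ with $\|f-p\|_1<2\eps$.

\begin{proposition}\label{prop:slack}
For every $\ell\ge1$ there is $f:\R^{2\ell}\to\{\pm1\}$ with $d\ge\ell$ such that $\cC$ can be learned with excess error $\eps$ using no queries.
\end{proposition}
\begin{proof}
Let $\chi_1$ and $\chi_2$ be the signs of $z_1\cdots z_\ell$ and $z_{\ell+1}\cdots z_{2\ell}$, and put $S=\chi_1+\chi_2+\chi_1\chi_2$. The function $f=(1-S)/2$ equals $-1$ with probability $1/4$ and $1$ otherwise. Each term of $S$ is odd in at least $\ell$ of the variables, so $S$ is orthogonal to all polynomials $p$ of degree less than $\ell$. For these, $\|f-p\|_1\ge\ip{f-p}{-S/3}=1/2$, and so $d\ge\ell$. The constant hypothesis $1$ disagrees with each member of $\cC$ with probability $1/4$. Its error is therefore at most $\opt+1/4$.
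\end{proof}

\begin{proposition}\label{prop:cap}
For every constant $b>1$ and all large $n$, there is $f:\R\to\{\pm1\}$ with $d\ge n^b$ such that $\cC$ can be learned with excess error $0.03$ using $O(n\log n)$ queries of tolerance $n^{-O(n)}=n^{-o(d)}$.
\end{proposition}
\begin{proof}
Let $\ell=\lceil n^b\rceil$. The Hobby--Rice theorem~\cite{HR65} states that, for any $\ell$ integrable functions on $[0,1]$, some $\pm1$-valued step function with at most $\ell$ sign changes is orthogonal to all of them. After a change of variables by the Gaussian distribution function, it gives $f:\R\to\{\pm1\}$ with at most $\ell$ sign changes that is orthogonal to all polynomials $p$ of degree less than $\ell$. (Such functions also appear in~\cite{DKZ20}.) For these $p$ we have $\|f-p\|_1\ge\ip{f-p}{f}=1$, so $d\ge\ell$.

Let $\bu,\bv\in\R^n$ be unit vectors and $r=1/(200\ell)$. If $f(\bu\cdot\bx)\ne f(\bv\cdot\bx)$, then $\bu\cdot\bx$ is within $r$ of a sign change or $|(\bu-\bv)\cdot\bx|>r$. This has probability at most $\ell r+\|\bu-\bv\|_2/r$. An $(r/200)$-net of the sphere thus gives $F_1,\dots,F_N\in\cC$, with $N=n^{O(n)}$, one of which has error at most $\opt+0.01$. Put $\psi(\bx)=\E[y\mid\bx]$. The error of $F_j$ is $(1-\ip{F_j}{\psi})/2$, so it suffices to estimate every $\ip{F_j}{\psi}$ to within $0.02$.

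We do so by a random projection, as in~\cite{JL84}. Draw independent standard Gaussian vectors $G_1,\dots,G_s$ of the Euclidean space $\mathrm{span}(F_1,\dots,F_N)\subset L^2(\cN_n)$. The variable $\ip{G_i}{F_j}\ip{G_i}{\psi}$ has mean $\ip{F_j}{\psi}$ and is a product of two centered Gaussians of variance at most $1$. By Bernstein's inequality~\cite[Section~2.8]{Ver18}, its average over $i$ is within $0.01$ of the mean except with probability $2e^{-\Omega(s)}$. With $s=O(n\log n)$, this holds for all $j$ at once with probability $1-o(1)$. By Markov's inequality, with probability at least $1-1/n$ we also have $\|G_i\|_2\le R:=\sqrt{nsN}$ for all $i$.

The learner knows the numbers $\ip{G_i}{F_j}\in[-R,R]$, so it only needs each $\ip{G_i}{\psi}$ to within $1/(100R)$. Let $\tilde G_i$ be $G_i$ clipped to $[-L,L]$, where $L=200R^3$. Then $\|G_i-\tilde G_i\|_1\le R^2/L=1/(200R)$. The query $y\,\tilde G_i(\bx)/L$, with tolerance $1/(200RL)=n^{-O(n)}$, gives the required estimate.
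\end{proof}

\end{document}
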